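# An Oversized Sparse MLE Is a Draw from the Fractional Bayes Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparsity-restricted maximum likelihood estimator (SMLE) screens features by keeping the best-fitting model of a chosen size $k$. Its theory requires $k$ to be so small that noise features cannot explain the response. We ask what the SMLE computes when $k$ is so large that they can. For linear regression with $n$ observations and $p$ features, it draws a sample from a Bayesian posterior. If $k<n$ and $k\log p$ exceeds a constant multiple of $n\log n$, the non-noise features it retains follow O'Hagan's fractional posterior with training sample size $k$. The total variation error is $O(\log n/n)$, and no model for the response is needed. For correlated normal designs with $k\log p\gg n\log n$, we find the sharp threshold for sure screening, in which $n-k$ takes the place of the sample size. Above this threshold, the SMLEs of two different sizes share exactly the relevant features.

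**Keywords:** Best subset; Fractional Bayes factor; Poisson approximation; Sure screening property; Ultra-high dimensionality

## 1. INTRODUCTION

Studies in genetics and finance often record far more features than observations. A common practice is to reduce the $p$ features to a list of $k<n$ candidates before a careful analysis. Fan and Lv (2008) call such a reduction sure screening if the list contains every relevant feature with probability tending to one. Xu and Chen (2014) obtain the list by maximizing the likelihood over all models of size $k$, so that joint effects are taken into account. They prove that this SMLE screens surely in generalized linear models.

The user must choose $k$, and a generous choice may seem the safe one. Xu and Chen (2014) caution that an overly liberal $k$ harms the identifiability of the true model. Their conditions imply $k\log p=o(n)$. Xiong (2014) and Guo et al. (2020) also prove sure screening for best subsets of overestimated size. The margin condition of the latter paper dispenses with restricted eigenvalues, but at bounded signal strength it still needs $k\log p=O(n)$. These arguments show that a model missing a relevant feature fits worse than the true model. For $k\log p\gg n$ this is generally false, because noise features alone fit the response almost perfectly.

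In this paper, we determine what the SMLE does in this overfitted range. Its choice among the non-noise features is a random draw from the posterior defined by the fractional Bayes factor of O'Hagan (1995), with $k$ of the $n$ observations spent on training. The agreement includes the gamma-function factors. Thus each extra place on the list costs one observation, and sure screening survives the loss of identifiability. With finitely many fixed effects, it holds until $n-k$ is of order $\log p$, and we find the exact constant. The irrelevant part of the list changes completely when $k$ changes, which gives a consistent selection rule with no penalty.

Two earlier studies of fitting noise are close to ours. Fan et al. (2018) derive the distribution of the maximum spurious correlation when $k\log(pn)=o(n^{1/7})$. Gamarnik and Zadik (2017) allow $k\log p\gg n$ for binary coefficients of known sparsity, and find the smallest residual up to a constant factor. We borrow their devices of conditioning on the response and sorting models by their relevant features. Our question needs real coefficients and a relative precision of order $1/(n-k)$ in the residual. Obuchi et al. (2018) study the case of $p$ proportional to $n$ by the replica method.

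Some other ideas behind our results are known in different settings. Poisson limits for the best solutions of a random optimization problem arise in number partitioning (Borgs et al. (2009)). Sampling by optimizing a randomly perturbed objective is studied by Papandreou and Yuille (2011). Kobak et al. (2020) show that noise features turn minimum-norm interpolation into ridge regression. To our knowledge, neither the link between best subsets and the fractional Bayes factor nor sure screening in the overfitted range has been reported.

Section 2 sets up the notation. Section 3 gives the distribution of the SMLE, Section 4 the screening threshold, and Section 5 the selection rule. Section 6 discusses the scope of the results. All proofs are collected in the Appendix.

## 2. MODEL SETTING AND THE FRACTIONAL POSTERIOR

Let $y\in\mathbb R^n$ be the response and $X$ the design matrix, with columns $X_1,\dots,X_p$. For a model $s\subset\{1,\dots,p\}$, let $V_s$ be the span of the columns of $X_s$, and let
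$$R(s)=\operatorname{dist}(y,V_s)^2$$
be the residual sum of squares. Under the normal linear likelihood, the SMLE is
$$\hat\beta_{[k]}=\arg\min_\beta\|y-X\beta\|^2\quad\text{subject to}\quad\|\beta\|_0\le k .$$
The screened model $\hat s_k$ minimizes $R(s)$ over $|s|=k$. Throughout, $d=n-k\ge1$.

We next recall the construction of O'Hagan (1995). Give a model $A$ with $|A|<k$ the usual improper prior $d\beta_A\,d\sigma/\sigma$, and let $\mathcal L_A$ be its normal likelihood. Its fractional marginal likelihood with training fraction $k/n$ is
$$\frac{\int\mathcal L_A\,d\beta_A\,d\sigma/\sigma}{\int\mathcal L_A^{k/n}\,d\beta_A\,d\sigma/\sigma}
=C_{n,k}\,\frac{\Gamma\{(n-|A|)/2\}}{\Gamma\{(k-|A|)/2\}}\,R(A)^{-d/2},$$
where $C_{n,k}$ does not depend on $A$.

Fix a set $B$ of fewer than $k$ features and put $N=p-|B|$. As the prior on $A\subset B$, take the law of the intersection of $B$ with a uniformly chosen model of size $k$. The resulting *fractional posterior* is
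$$\pi(A)=\frac1\Omega\binom N{k-|A|}\frac{\Gamma\{(n-|A|)/2\}}{\Gamma(d/2+1)\,\Gamma\{(k-|A|)/2\}}\,R(A)^{-d/2},\qquad A\subset B,\tag{1}$$
where $\Omega$ is the normalizing constant.

We extend $\pi$ to a law $\Pi$ on $\mathbb R^B$. First draw $A$ from $\pi$ and set the coefficients outside $A$ to zero. Then draw $\beta_A$ from the density proportional to
$$\|y-X_A\beta_A\|^{-(d+|A|+1)}.\tag{2}$$
This is a $t$ distribution with $d+1$ degrees of freedom, centred at the least squares estimate. It is the posterior of $\beta_A$ under the likelihood $\mathcal L_A^{1-k/n}$ and the prior density $\sigma^{-|A|-2}$.

## 3. THE DISTRIBUTION OF THE SMLE

Think of $B$ as holding the relevant features and any features correlated with them. The SMLE is not told which features these are. We condition on $(y,X_B)$ and assume the following for some $K\ge0$.

**T1** The response is non-zero, $|B|\le k/2$, and for every $h\in B$,
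$$\operatorname{dist}\{X_h,\operatorname{span}(y,X_{B\setminus h})\}^2\ge n^{-K}\|X_h\|^2>0 .$$

**T2** Given $(y,X_B)$, the remaining $N$ columns are independent $N(0,I_n)$ vectors.

Condition T1 excludes only nearly exact linear relations. The response may be discrete or heavy-tailed, and it may depend on $X_B$ in any way. Condition T2 says that the other features are pure noise.

**Theorem 1.** *Suppose that T1 and T2 hold, $4\le k<n$, and*
$$k\log p\ge(40+K)\,n\log n.\tag{3}$$
*Then, given $(y,X_B)$, the joint law of*
$$\Big((\hat\beta_{[k]})_B,\ \ \Omega\,R(\hat s_k)^{d/2}\Big)$$
*is within total variation distance $20\log n/n$ of $\Pi\otimes\mathrm{Exp}(1)$. In particular, for every collection $\mathcal A$ of subsets of $B$,*
$$\big|P(\hat s_k\cap B\in\mathcal A\mid y,X_B)-\pi(\mathcal A)\big|\le 20\log n/n .$$

The reason is that each $A\subset B$ can be completed to size $k$ in a vast number of ways. The values $R(s)^{d/2}$ of the best completions form an approximate Poisson process of rate $\Omega\pi(A)$. These processes are nearly independent, and the SMLE reports which of them has the first point.

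For example, let $B=\{1\}$ and let $r$ be the cosine of the angle between $X_1$ and $y$. The odds under $\pi$ that the feature is retained are
$$\frac{k}{p-k}\cdot\frac{\Gamma\{(n-1)/2\}\,\Gamma(k/2)}{\Gamma(n/2)\,\Gamma\{(k-1)/2\}}\cdot(1-r^2)^{-(n-k)/2}.$$
More generally, when $\log p\gg\log n$, the quantity $-2\log\pi(A)$ equals a constant plus $(n-k)\log R(A)+\{2+o(1)\}|A|\log p$. To this order it is an extended BIC (Chen and Chen (2008)) with sample size $n-k$. With $B=\emptyset$, Theorem 1 gives the limit law of the maximum spurious correlation in a range far from that of Fan et al. (2018).

If $\log p=n^\alpha$ with $0<\alpha<1$, condition (3) admits every $k$ from $(40+K)n^{1-\alpha}\log n$ to $n-1$. This is all but a vanishing fraction of the possible sizes. We have not optimized the constant. The next result shows that, for such $p$, the order $n\log n$ in (3) is necessary for the joint conclusion.

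**Proposition 1.** *Suppose that T1 and T2 hold with $B=\emptyset$. If $k\to\infty$, $p\ge n^2$ and $n\le k\log p\le(n\log k)/8$, then $\Omega R(\hat s_k)^{d/2}\to\infty$ in probability.*

## 4. SURE SCREENING WITH A LIBERAL SIZE

We now let all features be correlated and ask how large $k$ may be before a relevant feature is lost. Let $s^*$ be the support of the true coefficient $\beta^*$, and let $q=|s^*|$. All quantities except the constants $K$ and $\kappa$ may vary with $n$.

**T3** The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ has unit diagonal. The response is $y=X\beta^*+\epsilon$, where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$ and $\sigma>0$.

**T4** For every $j$, $\sum_h\Sigma_{jh}^2\le n^K$. Principal submatrices of $\Sigma$ of order at most $3n$ have eigenvalues at least $n^{-K}$. Those of order at most $3q$ have eigenvalues in $[1/\kappa,\kappa]$.

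**T5** $2\le 2q\le k<n$, $\ \log p\le n$, and $k\log p/(n\log n)\to\infty$.

Condition T4 holds whenever the spectrum of $\Sigma$ is bounded away from zero and infinity. It concerns only the population covariance, and places no bound on the sparse eigenvalues of $X^TX$. Condition T5 puts $k$ in the overfitted range.

For a single observation $(Y,x)$, define
$$\Delta(A)=\log\frac{\operatorname{Var}(Y\mid x_A)}{\sigma^2},\qquad
\gamma=\min_{|A|<q}\frac{\Delta(A)}{q-|A|}.$$
Thus $\gamma$ is the smallest loss of fit per feature saved. The minimum includes models that replace relevant features by correlated ones. It is similar in spirit to the degree of separation of Shen et al. (2012).

**Theorem 2.** *Suppose that T3–T5 hold. Then, as $n\to\infty$,*
$$P(s^*\subset\hat s_k)\to\begin{cases}1,&\text{if }\ \liminf\ (n-k)\gamma/(2\log p)>1,\\[2pt]0,&\text{if }\ \limsup\ (n-k)\gamma/(2\log p)<1.\end{cases}$$

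Within the range of T5, the critical screening size is therefore $n-2\log p/\gamma$. For independent features with $q$ effects of common magnitude $\beta_0$, concavity of the logarithm gives $\gamma=q^{-1}\log(1+q\beta_0^2/\sigma^2)$. The critical size is then
$$n-\frac{2q\log p}{\log(1+q\beta_0^2/\sigma^2)}.\tag{4}$$
If $q$ and $\beta_0/\sigma$ are fixed and $\log p=n^\alpha$ with $0<\alpha<1$, the SMLE screens surely at $k=0.99n$. It does so although models with no relevant feature fit far better than $s^*$.

## 5. SELECTION BY INTERSECTING TWO SCREENED MODELS

Screening is usually followed by a penalized fit that removes the irrelevant survivors. In the overfitted range, the well-known instability of subset selection (Breiman (1996)) does this job.

**Theorem 3.** *Suppose that T3–T5 hold, $k<k'<n$, and $\liminf\,(n-k')\gamma/(2\log p)>1$. Then*
$$P(\hat s_k\cap\hat s_{k'}=s^*)\to1 .$$

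In particular, one may take $k'=k+1$. Allowing one more feature then replaces every irrelevant member of the list and keeps every relevant one.

The rule uses no penalty and no knowledge of $\sigma$, and it needs only an upper bound on $q$. In the setting of (4), with $k'=o(n)$, it succeeds once $n$ exceeds $2q\log p/\log(1+q\beta_0^2/\sigma^2)$ by any fixed factor greater than one. To first order, this is the sample size that Wang et al. (2010) show to be necessary for any method.

## 6. SUMMARY AND CONCLUSIONS

An oversized SMLE behaves as a Bayesian procedure that has spent $k$ observations on training. It retains the relevant features when the other $n-k$ observations suffice to identify them, and two runs of different sizes then reveal the true model.

The results concern the global optimum. They give no guarantee for a local optimum found by iterative hard thresholding. They also do not cover the moderate values of $k\log p/n$ used in the simulations of Xu and Chen (2014), and T4 excludes designs with a fixed positive equicorrelation. The restriction to the linear likelihood is partly unavoidable. Theorem 1 with $B=\emptyset$ shows that noise features fit a vector of $\pm1$ labels with residual norm below one. They then separate the labels, and the logistic SMLE does not exist.

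## APPENDIX: PROOFS

Let $F_{\nu,m}$ denote the $\mathrm{Beta}(\nu/2,m/2)$ law and its distribution function. For $m=0$ it is the point mass at one. We use four standard facts.

**F1** Let $V$ have dimension $a$ and $y\notin V$. Enlarge $V$ to $V'$ by $m<n-a$ linearly independent random vectors with a rotation-invariant joint law. Then $\operatorname{dist}(y,V')^2/\operatorname{dist}(y,V)^2\sim F_{n-a-m,m}$. The same holds when $V\subset V'$ are fixed and $y\sim N(0,\sigma^2I_n)$.

**F2** For $x,y\notin V$,
$$\frac{\operatorname{dist}(y,V+\mathbb Rx)}{\operatorname{dist}(y,V)}=\frac{\operatorname{dist}(x,V+\mathbb Ry)}{\operatorname{dist}(x,V)},$$
since both sides are the sine of the same angle.

**F3** A normal vector in $\mathbb R^d$ with covariance $vI$ and any mean has squared norm at most $t$ with probability at most $(t/v)^{d/2}$.

**F4** If $S$ is a standard $m\times m$ Wishart matrix with $d+m$ degrees of freedom and $z\ne0$ is fixed, then $\|z\|^2/(z^TS^{-1}z)\sim\chi^2_{d+1}$.

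Put
$$c_{\nu,m}=\frac{\Gamma\{(\nu+m)/2\}}{\Gamma(\nu/2+1)\Gamma(m/2)}\quad(m\ge2),\qquad c_{\nu,0}=c_{\nu,1}=1 .$$

**Lemma 1.** *For integers $\nu\ge1$ and $m\ge0$, the constant $c_{\nu,m}$ is non-decreasing in $m$ and lies between $1$ and $\binom{\nu+m}m$. Also, $c_{\nu,m+1}\le(\nu+m)c_{\nu,m}$ and $F_{\nu,m}(x)\le c_{\nu,m}x^{\nu/2}$ for all $x\ge0$. If $Z\sim F_{\nu,m}$ with $m\ge2$ and $x\le1$, the density of $Z^{\nu/2}$ on $[0,x^{\nu/2}]$ lies between $(1-mx)c_{\nu,m}$ and $c_{\nu,m}$.*

*Proof.* The function $\Gamma(u+v+1)/\{\Gamma(u+1)\Gamma(v+1)\}$ is non-decreasing in $u,v\ge0$. Moreover, $c_{\nu,2}=1$ and $c_{\nu,m+2}/c_{\nu,m}=(\nu+m)/m$ for $m\ge2$. These facts give the claims on the constants. For $m\ge2$, the density of $Z^{\nu/2}$ at $z^{\nu/2}$ is $c_{\nu,m}(1-z)^{m/2-1}$. For $m<2$, use $F_{\nu,m}\le F_{\nu,2}$. ∎

Consider a model split as $s=A\cup T$, with $|s|=k$ and $|T|=m=k-|A|\ge2$. We call it *regular* if
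$$R(A\cup J)\ge n^{-12|J|/m}R(A)\quad\text{for all }J\subsetneq T,\tag{5}$$
$$R(s\setminus h)\ge n^{-12}R(A)\quad\text{for all }h\in s.\tag{6}$$
The next lemma shows that a model is usually regular however well it fits. Its good fit therefore gives little help to the models that overlap it.

**Lemma 2.** *Fix linearly independent $y$ and columns $X_A$, and let $X_T$ have independent $N(0,1)$ entries. Given $V_s$, the following hold.*

*(a) The model $s$ is irregular with probability at most $7/n$.*

*(b) The coefficient of $X_A$ in the least squares fit of $s$ is distributed as*
$$(X_A^TX_A)^{-1}X_A^Ty+\big[\{R(A)-R(s)\}/\chi^2_{d+1}\big]^{1/2}(X_A^TX_A)^{-1/2}g_0,$$
*where $g_0$ is standard normal and independent of the chi-square variable.*

*Proof.* Let $P_A$ be the projection on $V_A$ and $W=(I-P_A)X_T$. Then $W$ determines $V_s$ and is independent of $P_AX_T$. Choose an orthonormal basis $Q$ of $V_s\cap V_A^\perp$ as a function of $V_s$, and write $W=QG$. By the polar decomposition, $G=O(W^TW)^{1/2}$, where $O$ is Haar orthogonal and $O$, $W^TW$ and $V_s$ are independent. So $G$ is independent of $V_s$ and invariant under left and right rotations. Both $G^TG$ and $GG^T$ are Wishart with $d+m$ degrees of freedom.

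Put $z=Q^Ty$, so that $\|z\|^2=R(A)-R(s)$. The fitted coefficient of $X_T$ is $w=G^{-1}z$. By F4,
$$\|z\|^2/\|w\|^2\sim\chi^2_{d+1}\quad\text{given }V_s.\tag{7}$$
The coefficient of $X_A$ is $(X_A^TX_A)^{-1}X_A^T(y-P_AX_Tw)$, which proves (b).

For $J\subset T$ of size $j\in[1,m-1]$, F1 gives
$$R(A\cup J)=R(s)+\|z\|^2Z_J\ge R(A)Z_J,\qquad Z_J\sim F_{m-j,j}.$$
By Lemma 1, with $i=\min(j,m-j)$, the probability that (5) fails is at most
$$\sum_{j=1}^{m-1}\binom mj^2n^{-6j(m-j)/m}\le2\sum_{i\ge1}n^{2i-3i}\le\frac4n .$$

For $h\in T$, (6) follows from (5). For $h\in A$, let $e$ be a unit vector in $V_A$ orthogonal to $V_{A\setminus h}$. Put $g=X_T^Te$ and $\zeta=W(W^TW)^{-1}g$. The vector $e-\zeta$ lies in $V_s$ and is orthogonal to $V_{s\setminus h}$. Hence
$$R(s\setminus h)-R(s)=\frac{(e^Ty-g^Tw)^2}{1+\|\zeta\|^2}.$$
Since $g$ is standard normal and independent of $W$, the numerator is below $n^{-4}\|w\|^2$ with probability at most $n^{-2}$. By F4 and $P(\chi^2_{d+1}\le t)\le t/2$, we have $P(\|\zeta\|^2>n^3)\le n^{-2}$. By (7) and Markov's inequality, $P(\|w\|^2<n^{-2}\|z\|^2)\le1/n$.

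Over all $h\in A$, these events have total probability at most $3/n$. Outside them, $R(s\setminus h)\ge R(s)+n^{-12}\|z\|^2\ge n^{-12}R(A)$. ∎

### Proof of Theorem 1 (distribution of the SMLE)

We use Theorem 1 of Arratia et al. (1989) in the following form. Suppose that each indicator $I_s$ in a finite family has a neighbourhood containing $s$, and is independent of the family of indicators outside it. Let $b_1$ be the sum of $EI_s\,EI_{s'}$ over ordered neighbouring pairs. Let $b_2$ be the sum of $E(I_sI_{s'})$ over such pairs with $s\ne s'$. Then
$$\Big|P\Big(\sum I_s=0\Big)-\exp\Big(-\sum EI_s\Big)\Big|\le b_1+b_2.\tag{8}$$

**Step 1: single models.** Split each model of size $k$ as $s=A\cup T$, with $A=s\cap B$ and $m=|T|\ge k/2$. Put $\theta=n^{n/k}\ge n$ and $\Lambda=\log n$. By (3), $p\ge\theta^{40+K}$. Since $N\ge p/2$,
$$\binom Nm\ge\Big(\frac p{2n}\Big)^{k/2}\ge n^{(19+K/2)n},\qquad\frac{k^2\theta^{12}}N\le n^{-25}.\tag{9}$$
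Let $v_s=\Omega R(s)^{d/2}$, and define $\mu_A$ and $x_A$ by
$$\mu_A=\Lambda\pi(A)\Big/\binom Nm=c_{d,m}\,x_A^{d/2}.$$
By (1), $v_s\le\Lambda$ if and only if $R(s)\le x_AR(A)$. By (9), $x_A\le n^{-36}$. Hence F1 and Lemma 1 show that the density $f_s$ of $v_s$ satisfies
$$(1-1/n)\,\pi(A)\le\binom Nm f_s(v)\le\pi(A),\qquad0\le v\le\Lambda.\tag{10}$$

Let $I_s$ indicate that $s$ is regular and $v_s\le\Lambda$. Then $EI_s\le\mu_A$, and these bounds sum to $\Lambda$ over all $s$. Call $s=A\cup T$ and $s'=A'\cup T'$ neighbours if $T\cap T'\ne\emptyset$. As $I_s$ depends only on $X_T$, (8) applies, and $b_1\le\Lambda^2k^2/N$.

**Step 2: neighbours with $T\ne T'$.** At the cost of a factor two, assume $T'\not\subset T$. Let $m'=|T'|$, $J=T\cap T'$ and $j=|J|<m'$. If $I_{s'}=1$, then (5) gives
$$R(s')/R(A'\cup J)\le x_{A'}n^{12j/m'}.$$
Given $X_T$, the left side has law $F_{d,m'-j}$. Therefore
$$E(I_{s'}\mid X_T)\le c_{d,m'}\,x_{A'}^{d/2}\,n^{6jd/m'}\le\mu_{A'}\theta^{12j}.\tag{11}$$
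The proportion of sets $T'$ with overlap $j$ is at most $(k^2/N)^j$. By (9), these pairs contribute at most $2\Lambda^2\sum_{j\ge1}n^{-25j}$ to $b_2$.

**Step 3: neighbours with $T=T'$.** Now $|A|=|A'|=a$, and we can choose $h\in A'\setminus A$. By (6), the event $I_sI_{s'}=1$ implies
$$R(s)\le x_AR(A),\qquad R(s')\le n^{12}x_{A'}R(s'\setminus h).\tag{12}$$
The event (12) depends only on the uniformly distributed subspace $V_T$. We may therefore take $V_T=\ker H$, where $H$ is a $(d+a)\times n$ standard normal matrix.

Let $\mathcal E$ be the event that all eigenvalues of $HH^T$ lie in $[n^{-2},n^3]$. It is independent of $\ker H$. We have $E\operatorname{tr}(HH^T)\le n^2$ and $E\operatorname{tr}\{(HH^T)^{-1}\}=(n-m)/(m-1)\le n$. Markov's inequality then gives $P(\mathcal E)\ge1/2$.

For $C\subset B$, put $\tilde R(C)=\operatorname{dist}(Hy,HV_C)^2$. On $\mathcal E$,
$$n^{-2}R(C\cup T)\le\tilde R(C)\le n^3R(C\cup T).$$
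So (12) and $\mathcal E$ imply $\tilde R(A')\le n^{17}x_{A'}\tilde R(A'\setminus h)$. Using F2, they imply
$$\tilde R(A)\le n^3x_AR(A),\qquad
\operatorname{dist}\{HX_h,\operatorname{span}(Hy,HX_{A'\setminus h})\}^2\le n^{20}x_{A'}\|X_h\|^2 .$$

The first event is determined by $(Hy,HX_{B\setminus h})$, and $\tilde R(A)/R(A)\sim\chi^2_d$. Given these vectors, $HX_h$ is normal with covariance $vI$, where $v\ge n^{-K}\|X_h\|^2$ by T1. The span in the second event has codimension $d$. Two applications of F3 give
$$E(I_sI_{s'})\le2n^{(23+K)d/2}\mu_A\mu_{A'}.$$
Summing over $T$, $A$ and $A'$ and using (9), these pairs contribute at most $2\Lambda^2n^{-7n}$ to $b_2$. Altogether, $b=b_1+b_2\le n^{-20}$.

**Step 4: the best model.** Lowering the cutoff from $\Lambda$ to $v$ can only decrease $b_1$ and $b_2$. By (8) and (10),
$$P(\text{no regular }s'\text{ has }v_{s'}\le v)\ge e^{-v}-b,\qquad0\le v\le\Lambda.\tag{13}$$

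Fix a Borel set $\mathcal C\subset\mathbb R^B\times[0,\infty)$. Let $\beta(s)\in\mathbb R^B$ be the coefficient of $X_B$ in the fit of $s$, and let $\chi_s$ indicate that $(\beta(s),v_s)\in\mathcal C$. Let $Z$ count the models $s$ with $I_s\chi_s=1$ such that $v_{s'}>v_s$ for every other regular $s'$. Then $Z\le1$.

The non-neighbours of $s$ are independent of $X_T$, and (13) remains true when restricted to them. The neighbours remove at most $b_2$ from the expected count. Thus
$$EZ\ge\sum_sE\{I_s\chi_s(e^{-v_s}-b)\}-b_2 .$$
By Lemma 2(a), the expected number of irregular models with $v_s\le\Lambda$ is at most $7\Lambda/n$. If there is none and $Z=1$, the counted model is $\hat s_k$. Using this bound a second time to drop regularity from the sum, we get
$$P(\chi_{\hat s_k}=1)\ge\sum_sE\{1(v_s\le\Lambda)\chi_se^{-v_s}\}-14\Lambda/n-(\Lambda+1)b .$$

By Lemma 2(b), given $v_s\le\Lambda$, the coefficient of $X_A$ has the law (2) contracted about its centre by a factor $\rho$, where $1-n^{-36}\le\rho^2\le1$. The density (2) decreases along rays from its centre, so the contracted density is at most $\rho^{-|A|}$ times the original. The two laws are therefore within $\rho^{-|A|}-1\le1/n$ in total variation.

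By (10) and $e^{-\Lambda}=1/n$, the last sum is at least $\{\Pi\otimes\mathrm{Exp}(1)\}(\mathcal C)-3/n$. The total error is at most $20\log n/n$. Applying the bound to the complement of $\mathcal C$ completes the proof. ∎

### Proof of Proposition 1 (necessity of the order $n\log n$)

Fix $t>1$. By Lemma 1, $\sum_sP(v_s\le v)\le v$ for every $v$. We show that $P(s=\hat s_k\mid V_s)\to0$ uniformly on the event $v_s\ge1/t$. This gives $P(v_{\hat s_k}\le t)\le1/t+o(1)$, which suffices because $t$ is arbitrary.

On that event, for large $n$,
$$R(s)/\|y\|^2\ge(tp^kn^k)^{-2/d}\ge p^{-8k/n}\ge1/k,$$
where we used $d\ge n/2$. Given $V_s$, the vector $w$ in the proof of Lemma 2 has a uniform direction, so $\min_hw_h^2=O_p(k^{-3})\|w\|^2$. By (7), $\|w\|^2=O_p(\|y\|^2/n)$. The column norms are independent of $V_s$, and $\max_{h\in s}\|X_h\|^2=O_p(n)$. For the minimizing $h$,
$$R(s\setminus h)\le R(s)+w_h^2\|X_h\|^2=\{1+O_p(k^{-2})\}R(s).$$

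Given $X_s$, adding a column $j\notin s$ to $s\setminus h$ lowers the residual by a fraction distributed as $\chi_1^2/(\chi_1^2+\chi_d^2)$, independently over $j$. This fraction is at least $1/(3k)$ when $\chi_1^2\ge\log p\ge n/k$ and $\chi^2_d\le2n$. That event has probability at least $p^{-2/3}$ for large $p$. Hence some exchange improves on $s$ with conditional probability tending to one. ∎

### Lemmas for correlated designs

Assume T3–T5 from now on. Put $L=\log p$, and keep $\theta=n^{n/k}$ and $\Lambda=\log n$. Call features $j$ and $h$ *adjacent* if $|\Sigma_{jh}|>\delta=n^{-2K-5}$. Each feature is adjacent to itself. By T4, it is adjacent to at most $D=n^{5K+10}$ features. By T5, each of $n$, $D$ and $\theta$ is $p^{o(1)}$.

Let $\mathcal N_S$ be the event that $\|X_j\|^2\le n^2$ for all $j\in S$. This bound holds for all $p$ columns with probability at least $1-p\,2^{n/2}e^{-n^2/4}\to1$.

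**Lemma 3.** *Let a set $S$ of at most $3n$ features be divided into blocks, with no adjacency between different blocks. Let $P_0$ be the law of $(\epsilon,X_S)$ under which $\epsilon$ and the blocks are independent and keep their marginal laws. Then $dP/dP_0=1+O(1/n)$ on $\mathcal N_S$, uniformly in $S$ and the blocks.*

*Proof.* Let $\Sigma_0$ be the block-diagonal part of $\Sigma_S$. In operator norm, $\|\Sigma_S-\Sigma_0\|\le3n\delta$, and both inverses have norm at most $n^K$. The log density ratio is
$$-\tfrac n2\log\det(\Sigma_0^{-1}\Sigma_S)-\tfrac12\operatorname{tr}\{X_S(\Sigma_S^{-1}-\Sigma_0^{-1})X_S^T\}.$$
On $\mathcal N_S$, the two terms are $O(n^{3+K}\delta)$ and $O(n^{4+2K}\delta)$. ∎

For $0\le a\le k$, let $M(a)=\binom p{k-a}c_{d,k-a}$. By Lemma 1, $p/(2n)\le M(a)/M(a+1)\le pn$ for $a<k$. Hence, uniformly in $a$,
$$\log M(a)-\log M(q)=(q-a)L\{1+o(1)\}.\tag{14}$$

Fix a non-random $A$ with $|A|\le q$. Put $U=A\cup s^*$, $m=k-|A|$, $\mu=\Lambda/\binom pm$ and $x=\{\Lambda/M(|A|)\}^{2/d}$. Call a set $T$ of size $m$ *free* if none of its elements is adjacent to $U$ or to another element of $T$. The proportion of sets that are not free is at most $2n^2D/p$.

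For free $T$, let $I_T$ indicate that $R(A\cup T)\le xR(A)$, that $A\cup T$ is regular, and that $\mathcal N_{U\cup T}$ holds. Primes denote the same quantities for a size $k'\in[k,n-1]$.

**Lemma 4.** *(a) The sum of $E(I_TI'_{T'})$ over free pairs such that $T'\not\subset T$ and some element of $T'$ is adjacent to $T$ tends to zero.*

*(b) $P\{R(\hat s_k)\le xR(A)\}\to1$.*

*Proof.* For large $n$ we have $\binom pm\ge n^{2n}$, and so $x\le n^{-2}$. Apply Lemma 3 with the blocks $U$ and the singletons of $T$. Under $P_0$, the norms of the columns in $T$ are independent of their directions and of $(y,X_U)$. Lemmas 1 and 2(a) then give $EI_T=\{1+o(1)\}\mu$, uniformly in $T$.

Let $T'\not\subset T$, let $J$ be the set of elements of $T'$ adjacent to $T$, and let $j=|J|$. We claim that, uniformly,
$$E(I_TI'_{T'})\le\{1+o(1)\}\,\mu\mu'\,\theta^{(14+K)j}.\tag{15}$$

If $j<m'$, use Lemma 3 with the blocks $U$, $T\cup J$ and the singletons of $T'\setminus J$. Under $P_0$, F1 gives $EI_T\le\mu$. The argument for (11) bounds the conditional mean of $I'_{T'}$ given $(\epsilon,X_{U\cup T\cup J})$ by $\mu'\theta^{12j}$.

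If $j=m'$, choose $h\in T'\setminus T$. Under $P$, condition on $\epsilon$ and all other columns in $U\cup T\cup T'$. This determines $y$ and $I_T$, and leaves $X_h$ normal with covariance $vI$, where $v\ge n^{-K}$. By (6) and F2, the event $I'_{T'}=1$ places $X_h$ within squared distance $n^{14}x'$ of $\operatorname{span}(y,X_{(A\cup T')\setminus h})$. This span has codimension $d'$. By F3, the conditional probability is at most $n^{(14+K)d'/2}\mu'\le\theta^{(14+K)m'}\mu'$. This proves (15).

The proportion of sets $T'$ with a given $j$ is at most $(n^2D/p)^j$. The sum in (a) is therefore at most
$$2\Lambda^2\sum_{j\ge1}(n^2D\theta^{14+K}/p)^j\to0 .$$
For (b), take $k'=k$ and $Z=\sum_TI_T$. Then $EZ=\{1+o(1)\}\Lambda\to\infty$. By (a) and the case $j=0$ of (15), $EZ^2\le EZ+\{1+o(1)\}\Lambda^2$. Chebyshev's inequality gives $P(Z>0)\to1$. ∎

Write $\ell(A)=(d/2)\log\{R(A)/R(s^*)\}$.

**Lemma 5.** *Let $|A|\le k$, $i=|s^*\setminus A|$ and $l=|A\setminus s^*|$. For $0<\eta<1$ and $t>0$,*
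$$P\{\ell(A)\le(1-\eta)d\Delta(A)/2-2t\}\le e^{-\eta t/4}+n^le^{-t},$$
$$P\{\ell(A)\ge(1+\eta)d\Delta(A)/2+2t\}\le e^{-\eta t/4}+n^ie^{-t}.$$
*If $|A|\le2q$, then $\Delta(A)\ge i\gamma/\kappa^2$.*

*Proof.* Take $\sigma=1$ and write $\Delta=\Delta(A)$. Let $R_\epsilon(\cdot)$ be the residual sum of squares with $\epsilon$ as the response, and let $C=A\cap s^*$. Since $R(s^*)=R_\epsilon(s^*)$,
$$\frac{R_\epsilon(A)}{R_\epsilon(C)}\le\frac{R_\epsilon(A)}{R(s^*)}\le\frac{R_\epsilon(C)}{R_\epsilon(s^*)}.$$
By F1, the left side has law $F_{n-|A|,l}$, and the reciprocal of the right side has law $F_{n-q,i}$. By Lemma 1, these two variables fall below $e^{-2t/d}$ with probabilities at most $n^le^{-t}$ and $n^ie^{-t}$.

It remains to control $R(A)/R_\epsilon(A)$, which equals one if $\Delta=0$. Otherwise, $X\beta^*$ is the sum of a vector in $V_A$ and a vector $\xi\sim N(0,(e^\Delta-1)I)$ independent of $(X_A,\epsilon)$. So the ratio is distributed as $\sum(\epsilon_r+\xi_r)^2/\sum\epsilon_r^2$, with $\nu=n-|A|\ge d$ terms in each sum.

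For $z\ne0$, the form $(\epsilon_r+\xi_r)^2-e^{\Delta+z}\epsilon_r^2$ equals $\lambda_1g_1^2-\lambda_2g_2^2$ in independent standard normal variables, where
$$\lambda_1-\lambda_2=e^\Delta(1-e^z),\qquad\lambda_1\lambda_2=e^{\Delta+z}(e^\Delta-1).$$
By Chernoff's bound, the sum of $\nu$ such forms has the opposite sign to its mean with probability at most
$$\Big\{1+\frac{(\lambda_1-\lambda_2)^2}{4\lambda_1\lambda_2}\Big\}^{-\nu/2}=\Big\{1+\frac{(e^{|z|}-1)(1-e^{-|z|})}{4(1-e^{-\Delta})}\Big\}^{-\nu/2}.$$
Take $|z|=\eta\Delta+2t/d$. By concavity, $1-e^{-|z|}\ge\eta(1-e^{-\Delta})$. The expression in braces is thus at least $1+\eta(e^{|z|}-1)/4\ge e^{\eta|z|/4}$, and the probability is at most $e^{-\eta t/4}$. This proves both tail bounds.

Finally, let $|A|\le2q$ and $u=\|\beta^*_{s^*\setminus A}\|^2$. By T4, concavity and the definition of $\gamma$,
$$\Delta(A)\ge\log(1+u/\kappa)\ge\kappa^{-2}\log(1+\kappa u)\ge\kappa^{-2}\Delta(C)\ge\kappa^{-2}i\gamma.\qquad∎$$

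### Proof of Theorem 2 (the screening threshold)

**Above the threshold.** Choose a fixed $\eta\in(0,1/4]$ such that $d\gamma/2\ge(1+4\eta)L$ for large $n$. Then $(1-\eta)d\gamma/2\ge(1+2\eta)L$.

Define the *core* $A$ of a model $s$ as the set of its elements joined to $s^*$ by a path of adjacent features in $s\cup s^*$. It contains $s\cap s^*$, and there is no adjacency between $A\cup s^*$ and $s\setminus A$. Let $i$ and $l$ be as in Lemma 5, so that $q-|A|=i-l$. If $s^*\not\subset s$, then $i\ge1$.

The elements of $A\setminus s^*$ can be listed so that each is adjacent to $s^*$ or to an earlier one. Hence the number of possible cores with given $(i,l)$ is at most
$$q^i(2nD)^l=e^{o(L)(i+l)}.\tag{16}$$

Put $c=\eta/(3\kappa^2)$ and $t_A=c(i+l)L/5$. We claim that
$$(1-\eta)d\Delta(A)/2\ge(i-l)L+5t_A.\tag{17}$$
If $l>2i$, then $l-i\ge(i+l)/3$ and the right side is negative. If $l\le2i$, then $|A|\le2q$. Write the left side as $\phi L$. The definition of $\gamma$ gives $\phi\ge(1+2\eta)(i-l)$, and Lemma 5 gives $\phi\ge i/\kappa^2$. Hence $\phi-(i-l)\ge\eta\phi\ge c(i+l)$, which proves (17).

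By (16), (17) and Lemma 5 with $t=t_A$, with probability tending to one,
$$\ell(A)\ge(i-l)L+3t_A\quad\text{for every core with }i\ge1.\tag{18}$$

For a model $s$ of size $k$ with core $A$, apply Lemma 3 to the blocks $A\cup s^*$ and $s\setminus A$. With F1 and Lemma 1, this gives
$$P\{\ell(s)\le\ell(A)-\log M(|A|)-t_A,\ \mathcal N_{s\cup s^*}\}\le2e^{-t_A}\Big/\binom p{k-|A|}.$$
At most $\binom p{k-|A|}$ models have core $A$. By (16), the sum of these probabilities over all $s\not\supset s^*$ tends to zero. Combining this with (18) and (14), with probability tending to one, every $s\not\supset s^*$ of size $k$ satisfies
$$\ell(s)>-\log M(q)+t_A\ge-\log M(q)+cL/5 .$$
Lemma 4(b) with $A=s^*$ gives $\ell(\hat s_k)\le-\log M(q)+\log\Lambda$ with probability tending to one. Since $\log\Lambda=o(L)$, it follows that $P(s^*\subset\hat s_k)\to1$.

**Below the threshold.** Choose a fixed $\eta\in(0,1/4]$ such that $d\gamma/2\le(1-2\eta)L$ for large $n$. Let $A$ attain the minimum defining $\gamma$, and put $r=q-|A|\ge1$. Then $\Delta(A)=r\gamma$, so $i\le\kappa^2r$ by Lemma 5. The second tail bound of that lemma, with $t=\eta rL/4$, gives
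$$P\{\ell(A)\le(1-\eta/2)rL\}\to1 .$$
By Lemma 4(b) and (14), with probability tending to one,
$$\ell(\hat s_k)\le\ell(A)-\log M(|A|)+\log\Lambda\le-\log M(q)-\eta L/4.\tag{19}$$

On the other hand, F1 applied to $\epsilon$ shows that
$$R(s)/R(s^*)\sim F_{d,k-q}\quad\text{for every }s\supset s^*\text{ of size }k.\tag{20}$$
By Lemma 1 and a union bound, some such $s$ has $\ell(s)\le-\log M(q)-\eta L/4$ with probability at most $e^{-\eta L/4}$. Together with (19), this gives $P(s^*\subset\hat s_k)\to0$. ∎

### Proof of Theorem 3 (selection by intersection)

Use the notation of Lemma 4 with $A=s^*$. By Theorem 2 and Lemma 4(b), with probability tending to one, $\hat s_k=s^*\cup\hat T$ for a set $\hat T$ disjoint from $s^*$, and $R(\hat s_k)\le xR(s^*)$.

Consider all sets $T$ of size $m$, disjoint from $s^*$, with $R(s^*\cup T)\le xR(s^*)$. By (20), the expected number of them that are not free is at most $2\Lambda n^2D/p\to0$. By Lemmas 2(a) and 3, the expected number that are free, satisfy $\mathcal N_{s^*\cup T}$ and give an irregular model is $O(\Lambda/n)$. Hence, with probability tending to one, $\hat T$ is free and $I_{\hat T}=1$.

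Conditions T3–T5 also hold for $k'$. So, in the same way, $\hat s_{k'}=s^*\cup\hat T'$ with $\hat T'$ free and $I'_{\hat T'}=1$. Since $|\hat T'|>|\hat T|$, we have $\hat T'\not\subset\hat T$. A common element of the two sets would be adjacent to $\hat T$. By Lemma 4(a), the probability of this tends to zero. ∎
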